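# FOR WHICH KERNELS CAN ONE REGULARIZATION PARAMETER SERVE FOR BOTH PREDICTION AND RECOVERY?

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases: deconvolution; generalized cross-validation; lower bounds; moving averages; Diophantine approximation.*

## ABSTRACT

Wahba and Wang studied periodic deconvolution when the Fourier coefficients of the solution and the kernel decay like $k^{-\alpha}$ and $k^{-\beta}$. They found that the regularization parameter which is best for prediction is also rate optimal for the solution, once the order $m$ of the penalty is large enough. We determine how far their assumption on the kernel can be relaxed. Working in their sequence model, we allow any nonzero coefficients $h_k=O(k^{-\beta})$ of which a fixed proportion in each octave have exactly this order.

For $m>\alpha$ we give a necessary and sufficient condition for their conclusion. It holds for all such $m$ if and only if the averages of $|k^\beta h_k|^{-p}$ are bounded for every $p<2$. If the condition fails and $1/h_k$ grows at most polynomially, then no ordered family of linear estimates, fixed independently of the sample size, can optimize the two losses together at both decay exponents $\alpha$ and $m$.

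Moving averages violate the condition for large $m$. For almost every window width we find the exact exponent of the resulting inefficiency. For some $m>\alpha$, the solution error at the prediction optimum tends to infinity.

## 1. INTRODUCTION

Let a periodic function $f$ be recovered from $n$ noisy values of

$$g(t)=\int_0^1h(t-s)f(s)\,ds$$

by least squares with a penalty proportional to $\lambda\int(f^{(m)})^2$. Write $\lambda_P$ for the minimizer of the mean square prediction error MSPE, and $\lambda_S$ for the minimizer of the mean square solution error MSSE. Generalized cross-validation (GCV) estimates $\lambda_P$, although MSSE is usually the loss of interest. We call the problem *insensitive* if

$$\mathrm{MSSE}(\lambda_P)=O(\mathrm{MSSE}(\lambda_S)),\qquad n\to\infty .$$

Following Rice [15], Wahba and Wang [16] took up this question for Fourier coefficients $|f_k|\asymp k^{-\alpha}$ and $|h_k|\asymp k^{-\beta}$. For $m>\frac14$ and $\frac12<\alpha<2m+\beta+\frac12$ they obtained

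$$\lambda_P\asymp\lambda_S\asymp n^{-\frac{m+\beta}{\alpha+\beta}},\qquad \mathrm{MSSE}(\lambda_P)\asymp\mathrm{MSSE}(\lambda_S)\asymp n^{-\frac{\alpha-1/2}{\alpha+\beta}}. \tag{1.1}$$

Their theoretical advice was therefore to take $m$ large.

Later work supports tuning by prediction in mildly ill-posed problems. Lukas [13] treated general operators and a scale of norms. Chernousova and Golubev [3] and Jahn and Kirilin [6] bounded the solution error of spectral cut-off. Li and Werner [10] proved minimax optimality for general filters, and Blanchard, Hoffmann and Reiß [2] transferred oracle bounds from one norm to the other. In these results the method damps the coordinates in the order of their weights in the loss, at least up to constants. The negative findings of Lucka et al. [12] concern the variability of the estimated parameter.

A derivative penalty need not respect this order. For example, the $\nu$-fold moving average of irrational width $a$ has $h_k=(\sin\pi ka/\pi ka)^\nu$. Its sorted singular values are of order $j^{-\nu}$, just as in [16], but a few frequencies are damped far more than their neighbors. Johnstone and Raimondo [7] found the minimax rates for the boxcar, $\nu=1$. Hall and Meister [5] studied ridge methods for such kernels on the line. These two papers are concerned with the solution error. We know of no earlier comparison of $\lambda_P$ and $\lambda_S$ for such kernels, and of no lower bound of the kind in Section 5.

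Our results are for the sequence model of Section 2, with $|f_k|\asymp k^{-\alpha}$ and kernels satisfying (2.3).

In Section 3 we characterize the insensitive kernels when $m>\alpha$. It turns out that insensitivity forces the rates (1.1). The advice to take $m$ large is correct exactly when the averages of $|k^\beta h_k|^{-p}$ are bounded for every $p<2$. Otherwise every sufficiently large $m$ fails.

In Section 4 we treat moving averages for all $m>\frac14$ and $\alpha>\frac12$. For a boxcar of badly approximable width and $m=2$, the only insensitive case is $\alpha=2$. For $h_k\asymp1/k$, by contrast, (1.1) covers all $\frac12<\alpha<\frac{11}2$. For $m>\alpha$ we also find the irrationality exponent of $a$ beyond which $\mathrm{MSSE}(\lambda_P)$ is unbounded. With normal errors, GCV restricted to at most $n/2$ degrees of freedom inherits these failures.

In Section 5 we suppose that $1/h_k$ grows at most polynomially, and show that the condition of Section 3 constrains every ordered linear method that is fixed independently of $n$. If any such method optimizes both losses together at two decay exponents, then the method of [16] already does. For moving averages of almost every width we give a sharp quantitative form of this bound.

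## 2. THE MODEL AND TWO BASIC LEMMAS

As in [16], we neglect aliasing and take the data to be

$$y_k=h_kf_k+\epsilon\xi_k,\qquad k=1,\dots,n,\qquad \epsilon^2=\sigma^2/n. \tag{2.1}$$

The $\xi_k$ are uncorrelated, with mean 0 and variance 1. The estimate is

$$\hat f_k=w_k\frac{y_k}{h_k},\qquad w_k=\frac{h_k^2}{h_k^2+\lambda k^{2m}},\qquad \rho_k=1-w_k, \tag{2.2}$$

with $\hat f_k=0$ for $k>n$. Put $D(\lambda)=\sum(\hat f_k-f_k)^2$, $\mathrm{MSSE}=ED$ and $\mathrm{MSPE}=E\sum h_k^2(\hat f_k-f_k)^2$.

Throughout, $\alpha>\frac12$, $\beta>0$, $m>\frac14$, and $|f_k|\asymp k^{-\alpha}$ for all $k\ge1$. With $x_k=k^{2\beta}h_k^2$, we assume that for some $c_0>0$,

$$0<x_k\le1,\qquad \#\{k\in[L,2L):x_k\ge c_0\}\ge c_0L\quad\text{for all }L\ge1. \tag{2.3}$$

The upper bound 1 is only a normalization. We call $k$ *regular* if $x_k\ge c_0$. Under (2.3) the decreasing rearrangement of $|h_k|$ is of order $j^{-\beta}$. The letters $c,C$ denote positive constants that do not depend on $n$ or $\lambda$.

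Put

$$r=2(m+\beta),\qquad \tau=2(\alpha+\beta),\qquad \lambda=N^{-r},\qquad M_k=kx_k^{-1/r}\ge k,$$

so that $w_k=(1+(M_k/N)^r)^{-1}$. The risks are governed by four functions of $N$:

$$B_S=\sum_{k\ge1}\rho_k^2f_k^2,\quad V_S=\sum_{k\ge1}w_k^2h_k^{-2},\quad B_P=\sum_{k\ge1}\rho_k^2h_k^2f_k^2,\quad V_P=\sum_{k\ge1}w_k^2 .$$

The biases decrease with $N$ and the variances increase. Changing $N$ by a bounded factor changes every $w_k$ and $\rho_k$ by a bounded factor.

**Lemma 1:** For $N\ge1$, the sums $B_S,V_S,B_P,V_P$ are at least of order

$$N^{1-2\alpha},\qquad N^{2\beta+1},\qquad N^{1-\tau},\qquad N, \tag{2.4}$$

respectively, and their terms with $k>N$ contribute at most these orders. Hence $V_P\asymp N$. If $\alpha<m+\frac12$, then also $B_P\asymp N^{1-\tau}$. For $N\le n$ all this remains true when $w_k$ is replaced by 0 for $k>n$.

**Proof:** For the lower bounds, keep the regular $k\in[N,2N)$ in the biases, and the regular $k\in[N/2,N)$ in the variances (or $k=1$ if $N<2$). For $k>N$ use

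$$\rho_k\le1,\qquad w_k\le(N/k)^r,\qquad w_k^2h_k^{-2}\le k^{2\beta}(N/k)^{2r},$$

together with $2r>2\beta+1$. Finally, $h_k^2\rho_k^2\le\lambda k^{2m}$, and $\lambda\sum_{k\le N}k^{2m-2\alpha}=O(N^{1-\tau})$ when $\alpha<m+\frac12$. ∎

It follows that for $1\le N\le n$,

$$\mathrm{MSSE}\asymp B_S+V_S/n,\qquad \mathrm{MSPE}\asymp B_P+N/n. \tag{2.5}$$

Outside this range both sides are bounded away from 0. Their minima tend to 0, since the biases tend to 0 as $N\to\infty$. We may therefore use (2.5) to compute optimal rates. In particular,

$$N_P:=\lambda_P^{-1/r}\asymp n^{1/\tau}\qquad\text{if }\alpha<m+\tfrac12 . \tag{2.6}$$

The next lemma carries statements about $\lambda_P$ over to GCV. Its first step is a version of the prediction optimality established by Li [11] and Kneip [9], which we prove directly for the present kernels. Let $W=\sum_{k\le n}w_k$, and let $\hat\lambda$ minimize

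$$G(\lambda)=(1-W/n)^{-2}\sum_{k\le n}\rho_k^2y_k^2$$

over those $\lambda\in(0,\infty]$ for which $W\le n/2$.

**Lemma 2:** Let the $\xi_k$ be independent and normal, and let $m+\beta>\frac12$. Suppose that $B_P\asymp N^{-b}$ or $B_P\asymp N^{-b}\log N$ as $N\to\infty$, for some $b>0$. Then:

(A) $D(\hat\lambda)=O_p(\mathrm{MSSE}(\lambda_P))$.

(B) For large $n$, $D(\hat\lambda)\ge c\,\mathrm{MSSE}(\lambda_P)$ with probability at least $c$.

(C) $D(\hat\lambda)\to\infty$ in probability along any sequence of $n$ on which $\mathrm{MSSE}(\lambda_P)\to\infty$.

**Proof:** Until $\hat\lambda$ has been located, all sums run over $k\le n$. Put $g_k=h_kf_k$, $s^2=\epsilon^2\sum\xi_k^2$, and

$$Q=\sum\rho_k^2g_k^2+\epsilon^2\sum\Big(w_k-\frac Wn\Big)^2,\qquad X=\sum\rho_k^2g_k\xi_k,\qquad Z=\sum(1-\rho_k^2)(\xi_k^2-1).$$

Expanding the squares gives

$$\Big(1-\frac Wn\Big)^2(G-s^2)=Q+2\epsilon X-\epsilon^2Z+(s^2-\sigma^2)\Big(\frac{2W}n-\frac{W^2}{n^2}\Big). \tag{2.7}$$

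Since $r>1$, we have $W\le C\min(N,n)$. By (2.3), at least $c\min(N,n)-1$ of the $w_k$ exceed $\frac34$. On the search range, therefore, $\epsilon^2W\le C(Q+\epsilon^2)$. Also

$$\mathrm{MSPE}=Q+\epsilon^2W^2/n+O(n^{1-\tau}),\qquad \min\mathrm{MSPE}\ge cn^{-1+1/\tau}.$$

Thus $Q\asymp\mathrm{MSPE}$, $\epsilon^2=o(Q)$ and $\epsilon^2W=O(Q)$, uniformly on the search range.

Order the indices by increasing $M_k$. For every $\lambda$ and $u$, the set $\{k:\rho_k^2>u\}$ is a final segment in this order. Fix $\eta>0$. The sums of $g_k\xi_k/\epsilon$ over final segments are distributed as values of a Brownian motion $\mathcal B$ at the times $\sum g_k^2/\epsilon^2$, and $\sup_t(2|\mathcal B(t)|-\eta t)$ is finite. Likewise, $\sup_j(|\sum_{i\le j}(\xi_i^2-1)|-\eta j)$ is finite by the strong law. Writing $\rho_k^2=\int_0^11\{\rho_k^2>u\}\,du$, we obtain, simultaneously for all $\lambda$,

$$2\epsilon|X|\le\eta\sum\rho_k^2g_k^2+\epsilon^2O_p(1),\qquad |Z|\le2\eta W+O_p(1).$$

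Since $\eta$ is arbitrary and $s^2\to\sigma^2$, the right side of (2.7) is $Q(1+o_p(1))$ uniformly.

For large $n$, $\lambda_P$ lies in the search range, because $N_P=o(n)$. Hence $\mathrm{MSPE}(\hat\lambda)\le C\,\mathrm{MSPE}(\lambda_P)$ with probability tending to 1. By (2.5) and the form of $B_P$, this implies $c\le\hat\lambda/\lambda_P\le C$.

On that event each $w_k$ and $\rho_k$ is comparable to its value at $\lambda_P$. Since $\hat f_k-f_k=-\rho_kf_k+\epsilon w_k\xi_k/h_k$, Markov's inequality gives (A).

For (B), let $t_k$ be the $k$th term of $\mathrm{MSSE}(\lambda_P)$. Let $\chi_k$ indicate the event $\xi_k\,\mathrm{sgn}\,g_k\le-1$, with $\chi_k=1$ for $k>n$. When $\chi_k=1$ the bias and the noise do not cancel, so $D(\hat\lambda)\ge c\sum\chi_kt_k$. The ratio $\sum\chi_kt_k/\sum t_k$ lies in $[0,1]$ and has mean above $0.15$. It therefore exceeds $0.05$ with probability at least $0.1$.

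For (C), let $a_k$ be the variance part of $t_k$. Then $D(\hat\lambda)\ge c\sum a_k\xi_k^2-\sum f_k^2$, and

$$E\exp\Big(-\sum a_k\xi_k^2\Big)\le\Big(1+2\sum a_k\Big)^{-1/2}\to0.\qquad∎$$

## 3. THE KERNELS FOR WHICH THE OPTIMAL λ IS INSENSITIVE

Consider the condition

$$H(N):=\sum_{k:\,M_k\le N}h_k^{-2}=O(N^{2\beta+1}). \tag{$C_m$}$$

The sum is over the $k$ with $h_k^2\ge\lambda k^{2m}$, and it does not involve $f$. We have

$$\tfrac14H(N)\le V_S(N)\le H(N)+\sum_{j\ge0}2^{-2rj}H(2^{j+1}N),$$

so $(C_m)$ is equivalent to $V_S=O(N^{2\beta+1})$. Define also

$$p^*=\sup\Big\{p\ge0:\ \sup_{L\ge1}\frac1L\sum_{k\le L}|k^\beta h_k|^{-p}<\infty\Big\},\qquad p_m=\frac{2m-1}{m+\beta}.$$

The kernels of [16] have $p^*=\infty$.

**Theorem 1:** Assume (2.3) and $m>\alpha$.

(A) Insensitivity, the rates (1.1), and the condition $(C_m)$ are equivalent.

(B) They hold if $p^*>p_m$ and fail if $p^*<p_m$.

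(C) If $p^*\ge2$, the problem is insensitive for every $m>\alpha$. If $p^*<2$, insensitivity fails for every sufficiently large $m$.

**Proof:**

(A) We first bound the bias in terms of the variance. Put $\delta=2(m-\alpha)=r-\tau>0$ and $U(N)=N^{-\tau}V_S(N)$. By the definition of $M_k$,

$$k^{-2\alpha}=(k/M_k)^\delta M_k^{-\tau}h_k^{-2}. \tag{3.1}$$

Let $N,T\ge1$. The indices $k>N/T$ contribute $O((T/N)^{2\alpha-1})$ to $B_S$. Group the other indices according to $M/2<M_k\le M$, where $M=1,2,4,\dots$. Within a group, $\rho_k\le\min\{1,(M/N)^r\}$, and the numbers $M_k^{-\tau}h_k^{-2}$ sum to at most $CU(M)$. By (3.1), these indices contribute at most

$$CT^{-\delta}\sum_M(N/M)^\delta\min\{1,(M/N)^{2r}\}\,U(M).$$

Suppose that $U\le C\Sigma$ on $[1,\infty)$, where $\Sigma(N)$ is nonincreasing and $N^\tau\Sigma(N)$ is nondecreasing. Then the summand is at most $C(N/M)^\delta\Sigma(N)$ for $M\ge N$, and at most $C(M/N)^r\Sigma(N)$ for $M<N$. Consequently

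$$B_S(N)\le C(T/N)^{2\alpha-1}+CT^{-\delta}\Sigma(N), \tag{3.2}$$

with $C$ independent of $N$ and $T$.

If $(C_m)$ holds, take $\Sigma(N)=N^{1-2\alpha}$ and $T=1$. With Lemma 1 we get $B_S\asymp N^{1-2\alpha}$ and $V_S\asymp N^{2\beta+1}$. Then (2.5) and (2.6) give (1.1), which implies insensitivity.

Conversely, suppose that the problem is insensitive, and take

$$\Sigma(N)=\inf_{N'}\{B_S(N')+N^{-\tau}V_S(N')\}.$$

This function has the two monotonicity properties. At sample size $n\asymp N^\tau$ it has the order of $\mathrm{MSSE}(\lambda_S)$, while $\mathrm{MSSE}(\lambda_P)\ge cU(N)$ by (2.6). Thus $U\le C\Sigma$, and (3.2) applies. For $t\ge1$,

$$\Sigma(tN)\le B_S(N)+t^{-\tau}U(N)\le C(T/N)^{2\alpha-1}+C(T^{-\delta}+t^{-\tau})\Sigma(N).$$

Since $\tau>2\alpha-1$, we can fix first $t>1$ and then $T$ so that $Ct^{2\alpha-1}(T^{-\delta}+t^{-\tau})\le\frac12$. The function $\phi(N)=N^{2\alpha-1}\Sigma(N)$ then satisfies

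$$\phi(tN)\le C'+\tfrac12\phi(N).$$

So $\phi$ is bounded on the powers of $t$, and hence on $[1,\infty)$ by the monotonicity of $\Sigma$. It follows that $U=O(N^{1-2\alpha})$, which is $(C_m)$.

(B) Suppose $p_m<p<\min(p^*,2)$. If $M_k\le N$, then $k\le N$ and $x_k\ge(k/N)^r$, so

$$h_k^{-2}\le k^{2\beta}(N/k)^{r(1-p/2)}x_k^{-p/2}.$$

The block $[L,2L)$ therefore contributes at most $CL^{2\beta+1}(N/L)^{r(1-p/2)}$ to $H(N)$. Since $r(1-p/2)<2\beta+1$, summing over dyadic $L\le N$ gives $(C_m)$.

Now assume $(C_m)$. Each $k\in[L,2L)$ with $u\le x_k<2u$ contributes at least $L^{2\beta}/(2u)$ to $H(2Lu^{-1/r})$. There are thus at most $CLu^{1-(2\beta+1)/r}=CLu^{p_m/2}$ such $k$. Summing over dyadic $u\le1$ shows that the averages of $x_k^{-p/2}$ are bounded for each $p<p_m$. Hence $p^*\ge p_m$.

(C) This follows from (B), because $p_m$ increases strictly to 2. ∎

## 4. CONVERGENCE RATES FOR MOVING AVERAGES

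Let $\|x\|$ be the distance from $x$ to the nearest integer. In this section

$$|h_k|\asymp k^{-\beta}\|ka\|^\nu,\qquad \beta>\tfrac12,\quad\nu>\tfrac12,\quad a\text{ irrational}. \tag{4.1}$$

The boxcar has $\beta=\nu=1$, and the triangular kernel has $\beta=\nu=2$. Convolving either with a kernel from [16] increases $\beta$. Of any two consecutive integers, one has $\|ka\|\ge\|a\|/2$, so (2.3) holds after normalization.

The irrationality exponent $\mu(a)\ge2$ is the supremum of the $\mu$ for which $\|ka\|<k^{1-\mu}$ infinitely often. Put $\psi(L)=\max_{k\le L}(k\|ka\|)^{-1}$. Then $\mu(a)=2$ means that $\psi(L)=L^{o(1)}$, and this holds for almost every $a$. The number $a$ is *badly approximable* if $\psi$ is bounded, as it is for quadratic irrationals.

Since $\|ka\|<1/k$ infinitely often, $p^*\le1/\nu$. By Theorem 1, insensitivity fails for *every* irrational $a$ when $m>\max(\alpha,m_0)$, where

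$$m_0=\frac{\beta+\nu}{2\nu-1}.$$

To compute the rates we use the following form of the equidistribution lemma in [7]. The division of the frequencies into three ranges below also follows [7].

**Lemma 3:** Let $L\ge1$ be an integer, and let $d_1\le\dots\le d_L$ be the numbers $\|ka\|$, $L\le k<2L$. Then

$$\frac{j}{4L\psi(2L)}\le d_j\le\frac{2j\psi(L)}L .$$

**Proof:** Modulo 1, these points $ka$ and the point 0 are at least $1/(2L\psi(2L))$ apart, and $j+1$ of them lie in $[-d_j,d_j]$. This gives the lower bound.

Dirichlet's theorem gives coprime $p,q$ with $1\le q\le L$ and $|qa-p|<1/L$. It follows that $q\ge L/\psi(L)$. For $0\le i<q$, the points $(L+i)a$ are within $1/q$ of the equally spaced points $La+ip/q$. Hence $d_j\le2j/q$ for $j\le q$, and this bound is trivial for $j>q$. ∎

Put

$$\ell=m+\beta+\nu,\qquad \theta=\frac{\ell}{m+\beta},\qquad \lambda=K^{-2\ell},$$

so that $N=K^\theta$. First let $a$ be badly approximable. Take a dyadic $L\le N$ and set $t=(L/K)^{\ell/\nu}$, which is at most $L$. By Lemma 3, the index of rank $j$ in $[L,2L)$ has

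$$h_k^2\asymp L^{-2(\beta+\nu)}j^{2\nu},\qquad \rho_k\asymp\min\{1,(t/j)^{2\nu}\},\qquad w_k\asymp\min\{1,(j/t)^{2\nu}\}.$$

Summing over $j$, and using $2\nu>1$, gives the order of the contribution of this block:

| | $L\le K$ | $K\le L\le N$ | values at $L=1,\ K,\ N$ |
|---|---|---|---|
| $B_S$ | $L^{-2\alpha}t^{4\nu}$ | $L^{-2\alpha}t$ | $K^{-4\ell},\ K^{-2\alpha},\ N^{1-2\alpha}$ |
| $V_S$ | $L^{2(\beta+\nu)}$ | $L^{2(\beta+\nu)}t^{1-2\nu}$ | $1,\ K^{2(\beta+\nu)},\ N^{2\beta+1}$ |
| $B_P$ | $L^{-\tau-2\nu}t^{4\nu}$ | $L^{-\tau-2\nu}t^{2\nu+1}$ | $K^{-4\ell},\ K^{-\tau-2\nu},\ N^{1-\tau}$ |

In each of the two ranges the contributions form a geometric progression, and Lemma 1 accounts for $k>N$. Each sum therefore has the order of the largest of its three tabulated values. There is an extra factor $\log K$ when two adjacent values tie for largest. Apart from such ties,

$$B_S\asymp K^{-b_S},\qquad V_S\asymp K^v,\qquad B_P\asymp K^{-b_P},\qquad V_P\asymp K^\theta, \tag{4.2}$$

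where

$$b_S=\min\{4\ell,\ 2\alpha,\ (2\alpha-1)\theta\},\qquad b_P=\min\{4\ell,\ \tau+2\nu,\ (\tau-1)\theta\},$$

$$v=\max\{2(\beta+\nu),\ (2\beta+1)\theta\}.$$

Put $\alpha_1=\ell/(2\nu)$. The ties occur at $\alpha=\alpha_1$ and $2\ell$ for $B_S$, at $\alpha=m+\alpha_1$ and $m+\ell$ for $B_P$, and at $m=m_0$ for $V_S$. The three numbers $m-m_0$, $m-\alpha_1$ and $2(\beta+\nu)-(2\beta+1)\theta$ have the same sign.

If we assume only $\mu(a)=2$, each comparison above loses at most a factor $N^{o(1)}$. Then (4.2) holds with $o(1)$ added to the exponents.

Define

$$e_S=b_S+v,\qquad e_P=b_P+\theta,\qquad \Delta=e_S-e_P,\qquad \alpha^*=2\ell-\tfrac12(v-\theta).$$

**Theorem 2:** Assume (4.1).

(A) If $\mu(a)=2$, then

$$\frac{\mathrm{MSSE}(\lambda_P)}{\mathrm{MSSE}(\lambda_S)}=n^{\gamma+o(1)},\qquad \gamma=\frac{\max\{v\Delta,\,-b_S\Delta\}}{e_Se_P}.$$

(B) If $a$ is badly approximable, the problem is insensitive in the following cases and no others:

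$$\text{(i) }\alpha=m;\qquad\text{(ii) }m<m_0\text{ and }\alpha<\alpha_1;\qquad\text{(iii) }m\ne m_0\text{ and }\alpha=\alpha^*.$$

**Proof:**

(A) By (2.5) and (4.2), $\lambda_P$ corresponds to $K=n^{1/e_P+o(1)}$. The exponent of $n$ in $\mathrm{MSSE}(\lambda_P)$ is therefore $\max\{-b_S/e_P,\ v/e_P-1\}$. The exponent in $\mathrm{MSSE}(\lambda_S)$ is $-b_S/e_S=v/e_S-1$. The difference is $\gamma$.

(B) By (A), insensitivity requires $\Delta=0$. The break points satisfy $\alpha_1<m+\alpha_1<m+\ell<2\ell$, and

$$\Delta=\begin{cases}v-(2\beta+1)\theta,&\alpha\le\alpha_1,\\ v+2\alpha-2(\alpha+\beta)\theta,&\alpha_1\le\alpha\le m+\alpha_1,\\ v-2(\beta+\nu)-\theta,&m+\alpha_1\le\alpha\le m+\ell,\\ v+2\alpha-4\ell-\theta,&m+\ell\le\alpha\le2\ell,\\ v-\theta,&\alpha\ge2\ell.\end{cases}$$

The first piece is zero if $m\le m_0$ and positive otherwise. The second is strictly decreasing, and it vanishes at $\alpha=m$ if $m\ge m_0$. The third is thus negative. The fourth increases through zero at $\alpha^*$, and the fifth is positive. So the zero set is $(\frac12,\alpha_1]\cup\{\alpha^*\}$ for $m\le m_0$, and $\{m,\alpha^*\}$ for $m>m_0$.

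On this set $B_P$ carries no logarithm, so $\lambda_P$ corresponds to $K\asymp n^{1/e_S}$. If neither or both of $B_S,V_S$ carry a logarithm, this $K$ balances the two terms of MSSE. If exactly one does, the ratio in (A) has order $(\log n)^{b_S/e_S}$ or $(\log n)^{v/e_S}$, which is unbounded. Removing those cases leaves (i)–(iii). ∎

For $m>\alpha$ the prediction optimum need not even be consistent.

**Theorem 3:** Assume (4.1) and $m>\alpha$, and put

$$\mu^*=1+\frac{\alpha(m+\beta)}{\nu(m-\alpha)}.$$

(A) If $\mu(a)<\mu^*$, then $\mathrm{MSSE}(\lambda_P)\to0$.

(B) If $\mu(a)>\mu^*$, then $\limsup\mathrm{MSSE}(\lambda_P)=\infty$, although $\mathrm{MSSE}(\lambda_S)\to0$.

(C) If $\alpha<m\nu/\ell$, then (B) applies to every irrational $a$. If in addition $\mu(a)=2$, then

$$\mathrm{MSSE}(\lambda_P)=n^{\frac{m\nu-\alpha\ell}{\ell(\alpha+\beta)}+o(1)}\to\infty .$$

**Proof:** By (2.6), the bias at $\lambda_P$ tends to 0, and the variance has the order of $U(n^{1/\tau})$. Put $s=2\nu\delta/r$, so that $\mu^*=1+2\alpha/s$. By (3.1),

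$$U(N)=\sum_k(M_k/N)^\tau w_k^2\,u_k,\qquad u_k=k^{-2\alpha}x_k^{-\delta/r}\asymp k^{-2\alpha}\|ka\|^{-s}.$$

The coefficient of $u_k$ is at most 1. It tends to 0 as $N\to\infty$, and it equals $\frac14$ at $N=M_k$.

(A) We have $\|ka\|\ge ck^{-\eta}$ for all $k$, with some $\eta<2\alpha/s$. The integers $k\ge0$ with $\|ka\|\le z$ are therefore at least $cz^{-1/\eta}$ apart. The sum of $k^{-2\alpha}$ over the positive ones is thus $O(z^{2\alpha/\eta})$. Summing over dyadic $z$ gives $\sum u_k<\infty$, and $U(N)\to0$ by dominated convergence.

(B) Here $u_k$ is unbounded, and $U(M_k)\ge u_k/4$.

(C) The hypothesis says that $\mu^*<2$. The rate follows from (4.2) with $K\asymp n^{1/(\tau\theta)}$. ∎

The series $\sum u_k$ is of Flint Hills type. Its threshold $1+2\alpha/s$ is due to Alekseyev [1] for divergence, and to Meiburg [14] for convergence when $s\ge1$.

With normal errors, Lemma 2 applies throughout Theorem 3 and Theorem 2(B). For example, take the triangular kernel, $m=5$, and $\alpha=1$, which is the decay of the first Bernoulli polynomial. For almost every width, $\mathrm{MSSE}(\lambda_P)=n^{1/27+o(1)}$, and the solution error of the GCV estimate tends to infinity in probability.

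## 5. LOWER BOUNDS FOR ALL ORDERED LINEAR METHODS

We now ask whether another method of regularization could do better. So that a method can be defined independently of $n$, let all the $y_k$, $k\ge1$, be available. Take $\sigma=1$. For a linear estimate $\hat f_k=\sum_jA_{kj}y_j$, put

$$V_S(A)=\sum_{k,j}A_{kj}^2<\infty,\qquad V_P(A)=\sum_{k,j}h_k^2A_{kj}^2 .$$

An *ordered method* is a set $\mathcal A$ of such matrices, not depending on $n$, in which

$$V_P(A)<V_P(A')\quad\text{implies}\quad V_S(A)\le V_S(A').$$

This holds whenever the covariance $AA^T$ is monotone in a tuning parameter. It covers regularization with any fixed positive definite quadratic penalty, whether or not it commutes with the convolution. It also covers least squares on nested subspaces and the ordered smoothers of [9], such as spectral cut-off and Landweber iteration.

In this section, biases and risks *at* $\alpha$ are maxima over $|f_k|\le k^{-\alpha}$. We call $\mathcal A$ *doubly optimal at* $\alpha$ if some nonrandom sequence $A_n\in\mathcal A$ has both MSSE and MSPE within constant factors of their infima over all linear estimates. The sequence may depend on $\alpha$.

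Put $w_k=h_kA_{kk}$. Averaging over the signs in $f_k=\pm k^{-\alpha}$ and discarding off-diagonal terms gives

$$B_S(A)\ge\sum(1-w_k)^2k^{-2\alpha},\qquad V_S(A)\ge\sum w_k^2h_k^{-2}. \tag{5.1}$$

The same bounds hold for $B_P$ and $V_P$ with each term multiplied by $h_k^2$. Hence, for every $N>0$,

$$\Psi_\alpha(N):=\sum_k\min\{N^{2(\alpha+\beta)}k^{-2\alpha},\,h_k^{-2}\}\le2\{N^{2(\alpha+\beta)}B_S(A)+V_S(A)\}. \tag{5.2}$$

The estimate (2.2) with $m=\alpha$ and $\lambda=1/n$ gives equality in (5.1), and it minimizes the resulting risk bounds term by term. It is therefore the best linear estimate for both losses. The two infima have the orders

$$n^{-1}\Psi_\alpha(n^{1/\tau})\ \ge\ cn^{-\frac{\alpha-1/2}{\alpha+\beta}}\qquad\text{and}\qquad n^{-1+1/\tau}. \tag{5.3}$$

These are also the minimax orders over all estimates [4, 7], though we shall not use this.

At most $4V_P(A)$ of the $w_k$ exceed $\frac12$. With $L=1+8V_P(A)/c_0$, at least $c_0L/2$ regular $k\in[L,2L)$ therefore have $w_k\le\frac12$. Hence

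$$B_P(A)\ge c\,(1+V_P(A))^{1-\tau}. \tag{5.4}$$

In particular, a sequence with the optimal order of MSPE has $V_P(A_n)\asymp n^{1/\tau}$.

**Theorem 4:** Assume (2.3), and suppose that $1/|h_k|$ grows at most polynomially. Let $\frac12<\alpha<m$. There is an ordered method that is doubly optimal at both of the exponents $\alpha$ and $m$ if and only if $(C_m)$ holds. In that case (2.2) of order $m$ is such a method.

**Proof:** The method (2.2) of order $m$ is always doubly optimal at $m$. Under $(C_m)$ it is also doubly optimal at $\alpha$, by Lemma 1, Theorem 1 and (5.3).

Conversely, let $\mathcal A$ be doubly optimal at both exponents, and let $N$ be large. Let $A$ be the member used at exponent $m$ and sample size $\lceil N^r\rceil$. Let $A'$ be the member used at exponent $\alpha$ and sample size $\lceil(C_1N)^\tau\rceil$. By (5.4) we can fix $C_1$ so that $V_P(A)<V_P(A')$. The ordering and the optimality of MSSE then give

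$$N^rB_S(A)\le C\Psi_m(N),\qquad V_S(A)\le V_S(A')\le C\Psi_\alpha(N), \tag{5.5}$$

where the bias is taken at exponent $m$.

Let $t>1$. We have $N^\tau k^{-2\alpha}=(k/N)^\delta N^rk^{-2m}$. Splitting the sum $\Psi_\alpha$ according to whether $(k/N)^\delta\le t^{-2r}$, we find

$$\Psi_\alpha(N)\le\Psi_m(N/t^2)+C_tN^{2\beta+1}.$$

Apply (5.2) to $A$, at exponent $m$ and with $N/t$ in place of $N$. With (5.5) this yields

$$\Psi_m(N/t)\le Ct^{-r}\Psi_m(N)+C\Psi_m(N/t^2)+C_tN^{2\beta+1},$$

where $C$ does not depend on $t$. Thus $\phi_j=t^{-j(2\beta+1)}\Psi_m(t^j)$ satisfies, for all large $j$,

$$\phi_j\le u\,\phi_{j+1}+u'\phi_{j-1}+C_t',\qquad u=Ct^{1-2m},\quad u'=Ct^{-2\beta-1}. \tag{5.6}$$

Next, $\Psi_m(N)\le\sum_{k\le L}h_k^{-2}+O(N^rL^{1-2m})$ for any $L\ge1$. Take $L$ to be a small power of $N$. The growth assumption then gives

$$\Psi_m(N)=O(N^{r-\eta})\quad\text{for some }\eta>0. \tag{5.7}$$

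Fix $t$ so large that $u,u'\le\frac14$ and $t^\eta>2C$.

Suppose that $\phi_j$ is unbounded. Then some large $j$ has $\phi_j\ge\max\{\phi_{j-1},4C_t'\}$. By (5.6), $\phi_{j+1}\ge\phi_j/(2u)\ge\phi_j$, so the same condition holds at $j+1$ and at every later index. From then on,

$$\frac{\Psi_m(t^{j+1})}{\Psi_m(t^j)}\ge\frac{t^r}{2C}>t^{r-\eta},$$

which contradicts (5.7). Hence $\phi_j$ is bounded, and $\Psi_m(N)=O(N^{2\beta+1})$ by monotonicity. Since $H\le\Psi_m$, condition $(C_m)$ follows. ∎

For moving averages the unavoidable loss is a power of $n$, and we can find it exactly. Assume (4.1) and $\mu(a)=2$. For $\alpha\ge m_0$, (4.2) with $m=\alpha$ shows that the best MSSE is $n^{-\alpha/(\alpha+\beta+\nu)+o(1)}$. For the boxcar this is the exponent found in [7]. Define

$$\kappa_m=\frac{m+\beta}{m+\beta+\nu},\qquad \kappa_\infty=1,\qquad \mathcal E(\alpha,\kappa)=\frac{\min\{\alpha\kappa,\ \alpha+\beta-(\beta+\nu)\kappa\}}{\alpha+\beta}.$$

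As a function of $\kappa$, $\mathcal E$ increases strictly up to $\kappa_\alpha$ and decreases strictly afterwards. Its maximum is $\alpha/(\alpha+\beta+\nu)$. So $\mathcal E(\alpha,\kappa_m)$ falls short of the best exponent unless $\alpha=m$.

**Theorem 5:** Assume (4.1) and $\mu(a)=2$.

(A) For every ordered method $\mathcal A$ there is a single $m\in[m_0,\infty]$ with the following property. If $\alpha\ge m_0$, and $A_n\in\mathcal A$ is a nonrandom sequence with $\mathrm{MSPE}(A_n)\le n^{-1+1/\tau+o(1)}$ at $\alpha$, then

$$\limsup_{n\to\infty}\frac{\log\mathrm{MSSE}(A_n)}{\log n}\ge-\mathcal E(\alpha,\kappa_m).$$

(B) For finite $m\ge m_0$, the estimate (2.2) of order $m$ with $\lambda=\lambda_P$ satisfies the hypothesis and attains equality, for all $m_0\le\alpha\le m+\alpha_1$.

**Proof:**

(A) Let $\Phi(N)$ be the supremum of 1 and the numbers $V_S(A)$ with $A\in\mathcal A$ and $V_P(A)\le N$. Since $|h_k|\le1$, we have $V_S\ge V_P$. By the ordering, every member with $V_P(A)\ge1$ satisfies

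$$\Phi(V_P(A)/2)\le V_S(A)\le\Phi(V_P(A)). \tag{5.8}$$

The functions $z\mapsto T^{-1}\log\Phi(e^{Tz})$ map $[1,2]$ monotonically into $[0,\infty]$. By Helly's selection theorem they converge pointwise along some sequence $T_j\to\infty$. Choose an interior continuity point $z_0$ of the limit, and put $N_j=e^{T_jz_0}$. There is then a $\kappa\in[0,\infty]$, depending only on $\mathcal A$, such that

$$\frac{\log\Phi(N_j')}{\log N_j}\to2(\beta+\nu)\kappa\qquad\text{whenever }N_j'=N_j^{1+o(1)}.$$

Given $\alpha$, take $n=\lceil N_j^\tau\rceil$. The hypothesis and (5.4) give $V_P(A_n)=N_j^{1+o(1)}$. If $\kappa=\infty$, then (5.8) shows that the variance exceeds every power of $n$, and any $m$ will do. Otherwise

$$V_S(A_n)=N_j^{2(\beta+\nu)\kappa+o(1)}.$$

Fix $\eta>0$ and put $L=\lceil N_j^{\kappa+\eta}\rceil$. By Lemma 3, for large $j$ some $k\in[L,2L)$ has

$$h_k^{-2}\ge L^{2(\beta+\nu)-o(1)}>4V_S(A_n).$$

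By (5.1), $w_k<\frac12$ for this $k$, and so $B_S(A_n)\ge\frac14(2L)^{-2\alpha}$. Adding the variance and letting $\eta\to0$ proves the bound with $\mathcal E(\alpha,\kappa)$.

Finally, move $\kappa$ to the nearest point $\kappa_m$ of $[\kappa_{m_0},1]$. This interval contains $\kappa_\alpha$ for every $\alpha\ge m_0$, so the move can only increase $\mathcal E$.

(B) In this range $b_P=(\tau-1)\theta$. Hence $N_P=n^{1/\tau+o(1)}$, and the hypothesis holds. Substitute $K=N_P^{\kappa_m}$ in (4.2). The terms $K^{-2\alpha}$ and $K^{2(\beta+\nu)}/n$ give the exponent $\mathcal E(\alpha,\kappa_m)$. The term $K^{-4\ell}$ is negligible because $\alpha<2\ell$. The term $N^{1-2\alpha}$ does not change the exponent, because $(\alpha-\frac12)/(\alpha+\beta)\ge\alpha/(\alpha+\beta+\nu)$ for $\alpha\ge m_0$. ∎

We close with some remarks. Consider a boxcar with $\mu(a)=2$ and an ordered method that is doubly optimal at $\alpha=2$. Theorem 5 forces $m=2$. At $\alpha=4$, members of the method that are optimal for prediction can then have a solution exponent of at most $3/5$, whereas $2/3$ is attainable. By (4.2), the method (2.2) with $m=2$ attains $2/3$ at $\lambda_S$, and it attains the best prediction exponent at $\lambda_P$. The loss comes entirely from using one parameter for both purposes.

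The requirement that the method not depend on $n$ cannot be dropped. Fix $\lambda=1/n$, and minimize MSPE over $m$ in a compact subinterval of $(\frac12,\infty)$ containing $\alpha$. (Tuning the order at a fixed scale is familiar from empirical Bayes methods [8].) The constants in Lemma 1 are uniform on this interval, so the minimizer has $n^{1/r}\asymp n^{1/\tau}$. Thus $m-\alpha=O(1/\log n)$, and $k^{2m}\asymp k^{2\alpha}$ for $k\le n$. Both risks then have the optimal order for every kernel satisfying (2.3).

We have not characterized the insensitive kernels for $m<\alpha$, except in the class of Theorem 2(B). The isolated exponent $\alpha^*$ found there shows that, for $m<\alpha$, insensitivity no longer forces the rates (1.1).
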